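# Entropy Bounds for Unordered Ergodic Samples and Sharp Limits for Order-Blind Estimation of Regression-Type Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouzebda and Didi (2026) estimate derivatives of a density-weighted regression function from stationary ergodic data with responses missing at random. They replace mixing by stabilization of the conditional covariate densities. We show that stabilization also limits what can be gained from dependence by any estimator that ignores the time order. We assume that the covariate density is bounded above and below on a cube, that the conditional densities differ from it by uniformly smooth functions, and that the response and its missingness depend on the past only through the current covariate. Under root-$n$ stabilization, the unordered sample is then within Kullback–Leibler divergence $O(\log n)$ of an unordered independent sample. Under stabilization at rate $n^{-\kappa}$, $0<\kappa<1/2$, the bound is $O(n^{1-2\kappa})$. Both orders are attained. For Hölder targets and bounded responses, we determine the best integrated rate that an order-blind estimator can achieve in any such dependence model. Above an explicit threshold for $\kappa$, the wavelet estimator with known propensity score is rate optimal among order-blind estimators in every model, for both integrated and uniform loss on an interior cube.

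**Keywords:** ergodicity; wavelet estimators; minimax lower bounds; permutation invariance; soft local times; missing-at-random responses

**MSC:** 62G08; 62G20; 62B10; 60G10; 60G55

## 1. Introduction

Let $X$ be a covariate with density $f$, let $Y$ be a response that may be missing at random, and put $r(x)=\mathbb E[Y\mid X=x]f(x)$. Extending [2], Bouzebda and Didi [1] study inverse-probability-weighted wavelet estimators of $\partial^\beta r$ for stationary ergodic observations. Their hypotheses concern the conditional density $f_i$ of $X_i$ given the past. In particular, their condition (C.2$^\sharp$) requires
$$
\mathbb E\Big\|\frac1n\sum_{i=1}^n f_i-f\Big\|_\infty^2\le \frac Cn .
$$

Independent data satisfy this condition, so classical lower bounds apply to the class as a whole. They say nothing about a particular dependent model, whose dynamics may carry information about the target. This is a real possibility: in some time series models the marginal density can be estimated at the root-$n$ rate [3]. We therefore ask how far the rates of [1] can be improved in *any* dependence model, by an estimator designed for that model.

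Apart from a proposed blocked cross-validation rule, the procedures of [1] are *order-blind*: permuting the observations does not change them. We answer the question for all order-blind estimators, under assumptions (A.1)–(A.3) of Section 3. These require a covariate density bounded away from zero and infinity, uniformly Besov-smooth differences $f_i-f$, responses and missingness indicators that are conditionally independent of the past, and stabilization at a rate $n^{-\kappa}$.

The first result concerns the sample itself. For a Markov chain that is not independent, the divergence between the ordered sample and an independent one grows linearly in $n$. Once the order is discarded, it is $O(\log n)$ for every process satisfying our assumptions with $\kappa=1/2$, and $O(n^{1-2\kappa})$ if $\kappa<1/2$. Neither order can be improved.

The second result needs neither stationarity nor stabilization. Suppose that the conditional densities lie in a convex class, bounded above and below, with bracketing entropy $O(\epsilon^{-w})$. Then the unordered sample carries information $O(n^{w/(2+w)})$. This is the order of the Yang–Barron bound for independent observations [4].

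The third result is the statistical consequence. Let $f$ and $r$ have smoothness $\sigma=s+|\beta|$, and let $f_i-f$ have smoothness $\alpha$. The smallest order-blind minimax integrated risk, over all dependence models, has exact order $n^{-2s\gamma/d}$, where
$$
\gamma=\max\Big\{\frac d{2\sigma+d},\ \min\Big(1-2\kappa,\frac d{2\alpha+d}\Big)\Big\}.\tag{1}
$$
Dependence can thus improve the independent-data rate exactly when $\alpha<\sigma$ and $\kappa<\sigma/(2\sigma+d)$.

The closest earlier results use more special dependence structures. Neumann [5] couples kernel estimators from weakly dependent and independent samples through a Poisson embedding. De Bernardini, Gallesco and Popov [6] obtain total variation bounds, uniform in $n$, for the unordered sample of a Markov chain whose Hölder transition density is close to the invariant density. Makur [7] and Tang and Polyanskiy [8] study the information in a permuted sample on a finite alphabet, and Han and Niles-Weed [9] treat general alphabets. In [7–9] the observations are independent given the input. Our bounds allow each conditional density to depend on the entire past.

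The proofs start from the soft local times of Popov and Teixeira [10]. The new step is to cut time into blocks of decreasing length, and to hide the uncertain part of each block in the Poisson noise of the next. The second-moment estimate used for this resembles the one in [11]. Absorbing a displacement in later noise is familiar from shifted couplings for diffusions [12].

Section 2 gives the background and Section 3 the entropy bounds. Section 4 applies them to derivatives, Section 5 records limitations, and Section 6 contains the proofs.

### Notation

The letters $c,C$ denote positive constants that do not depend on $n$. We write $\mathcal L(\cdot)$ for a law, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\varepsilon_o$ for the Dirac mass at $o$. The *unordered sample* is $N_n=\sum_{i=1}^n\varepsilon_{O_i}$. When the $O_i$ are independent with law $\mu$, its law is denoted by $\mu^{(n)}$.

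Put $t_k=\lfloor n2^{-k}\rfloor$, $n_k=t_{k-1}-t_k$ and $m=\lfloor\log_2n\rfloor+1$. The *dyadic blocks* $I_1,\dots,I_m$ are the consecutive intervals of $\{1,\dots,n\}$ with lengths $n_1,\dots,n_m$. They satisfy $n_k\le 2^{1-k}n$, $n_k\le3n_{k+1}$ and $n_m=1$.

## 2. Mathematical Background

### 2.1. Besov Spaces

Let $J=[0,1]^d$, and let $D$ be a closed cube in its interior. Besov spaces on $J$ are defined by restriction, and $\mathcal C^a=B^a_{\infty,\infty}$. We fix a compactly supported orthonormal wavelet basis, with scaling function $\phi$, whose regularity exceeds all smoothness indices below. We use two standard facts [13,14].

**(B.1)** If $a>d/p$, a ball of $B^a_{p,\infty}(J)$ is bounded in a Hölder space of positive exponent. For $\epsilon\le1$, it can be covered by $\exp(C\epsilon^{-d/a})$ sup-norm balls of radius $\epsilon$.

**(B.2)** Boundedness in $\mathcal C^a(\mathbb R^d)$ is equivalent to the bound $C2^{-l(a+d/2)}$ on the coefficients at each level $l$. It implies that the projection at resolution $j$ has uniform error $O(2^{-ja})$.

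### 2.2. Linear Wavelet Estimator Under Missing Responses

Let $O_i=(X_i,Y_i,\delta_i)\in J\times\mathbb R\times\{0,1\}$, where $Y_i$ stands for the transformed response $\rho(\mathbf Y_i)$ of [1]. We observe $(X_i,\delta_iY_i,\delta_i)$ for $1\le i\le n$. The law of $O_1$ is written $P=(f,Q)$, where $Q(x,\cdot)$ is the law of $(Y,\delta)$ given $X=x$. With $\pi(x)=\mathbb P(\delta=1\mid X=x)$, the oracle estimator of [1] is
$$
\hat g_j=\sum_k\hat a_{j,k}\phi_{j,k},\qquad 
\hat a_{j,k}=\frac{(-1)^{|\beta|}}n\sum_{i=1}^n\frac{\delta_iY_i}{\pi(X_i)}\,\partial^\beta\phi_{j,k}(X_i).\tag{2}
$$
Every order-blind estimator is a function of $N_n$. Examples are (2), its feasible version with Nadaraya–Watson weights, thresholded and local polynomial estimators, and any of these tuned by leave-one-out cross-validation.

## 3. Assumptions and Main Results

Let $\mathcal F_i=\sigma(O_j:-\infty<j\le i)$. Fix $M>2$, $L>0$, $1\le p\le\infty$, $\alpha>d/p$ and $0<\kappa\le1/2$.

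**(A.1)** The process $(O_i)_{i\in\mathbb Z}$ is stationary and ergodic, with marginal $P=(f,Q)$ and $1/M\le f\le M$ on $J$. Given $\mathcal F_{i-1}$ and $X_i$, the pair $(Y_i,\delta_i)$ has law $Q(X_i,\cdot)$.

**(A.2)** Given $\mathcal F_{i-1}$, the covariate $X_i$ has a density $f_i$, and $\|f_i-f\|_{B^\alpha_{p,\infty}(J)}\le L$ almost surely.

**(A.3)** For all $t\ge1$ we have $b_t\le Lt^{-\kappa}$, where $b_t^2=\mathbb E\|t^{-1}\sum_{i=1}^tf_i-f\|_\infty^2$.

Assumption (A.1) strengthens the conditional moment identities (N.2) of [1] to conditional independence, and includes the positivity condition (53) of that paper. Assumption (A.2) is a uniform version of its condition (C.4)(ii). For $\kappa=1/2$, (A.3) is (C.2$^\sharp$), with conditioning on the whole past in place of $O_1,\dots,O_{i-1}$. For Markov chains the two versions are equivalent up to the constant. The conditional densities are allowed to vanish.

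Put $\ell_n=\log n$ if $\kappa=1/2$, and $\ell_n=n^{1-2\kappa}$ otherwise.

**Theorem 1.** *Under (A.1) and (A.2),*
$$
\mathrm{KL}\big(\mathcal L(N_n)\,\|\,P^{(n)}\big)\le C\sum_{k=1}^m\big(1+n_kb_{n_k}^2\big).
$$
*If (A.3) also holds, the divergence is at most $C\ell_n$ for $n\ge2$. The constants depend only on $d,M,L,p,\alpha,\kappa$.*

**Proposition 1.** *For all $p,\alpha,\kappa$ as above, there is a process satisfying (A.1)–(A.3), for some $L$, such that this divergence is at least $c\ell_n$ for all large $n$.*

For laws $\lambda,\nu$ and an event $E$, data processing gives $\lambda(E)\log(1/\nu(E))\le\mathrm{KL}(\lambda\|\nu)+\log2$. This yields a transfer principle.

**Corollary 1.** *Under (A.1)–(A.3), for $n\ge2$ and every measurable set $E$ of unordered samples,*
$$
\mathbb P(N_n\in E)\le \frac{C\ell_n}{\log\{1/P^{(n)}(E)\}}.\tag{3}
$$

For example, take $\kappa=1/2$. Suppose that for every $A$, an order-blind procedure has error at most $C_Aa_n$ with probability $1-n^{-A}$ under independent sampling. Then its error is $O_{\mathbb P}(a_n)$ under (A.1)–(A.3), however nonlinear the procedure is.

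The next theorem holds on any standard Borel probability space $(\mathcal O,\mu)$. Let $H(\epsilon)$ be the logarithm of the least number of brackets of $L^2(\mu)$-width at most $\epsilon$ that cover a class $\mathcal G$.

**Theorem 2.** *Let $\mathcal G$ be a convex class of $\mu$-densities with values in $[1/M,M]$. There is a law $\nu_n$, depending only on $\mathcal G$, $\mu$ and $n$, such that every adapted sequence with conditional densities in $\mathcal G$ satisfies*
$$
\mathrm{KL}\big(\mathcal L(N_n)\,\|\,\nu_n\big)\le C_M\sum_{k=1}^m\inf_{\epsilon>0}\big\{1+H(\epsilon)+n_k\epsilon^2\big\}.
$$
*If $H(\epsilon)\le A\epsilon^{-w}$ with $w>0$, the right-hand side is $O(n^{w/(2+w)})$.*

Since $\nu_n$ is the same for all such sequences, the bound also applies to the mutual information between $N_n$ and any random parameter that selects the sequence.

## 4. Application to the Regression Derivatives

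Fix a multi-index $\beta$, a number $s>0$ and a known propensity score $\pi\ge1/M$. Put $\sigma=s+|\beta|$, and suppose that $M>\|1\|_{\mathcal C^\sigma(J)}$. Let $\mathcal P$ consist of the laws $P$ under which $Y$ and $\delta$ are independent given $X$, the propensity score is $\pi$, and
$$
|Y|\le M,\qquad 1/M\le f\le M,\qquad \|f\|_{\mathcal C^\sigma(J)}\le M,\qquad\|r\|_{\mathcal C^\sigma(J)}\le M .
$$
A *model* $\mathfrak M$ assigns to each $P\in\mathcal P$ one process law $\mathbb P_P$ that has marginal $P$ and satisfies (A.1)–(A.3). The model is known to the statistician. Define
$$
R_n(\mathfrak M)=\inf_{\hat g\ \text{order-blind}}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\hat g-\partial^\beta r\|^2_{L^2(D)}.
$$

**Theorem 3.** *Let $\gamma$ be given by (1). There are constants $c,C,n_0$, independent of the model, such that the following hold.*

*(i) Every model satisfies $R_n(\mathfrak M)\ge cn^{-2s\gamma/d}$ for $n\ge n_0$.*

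*(ii) There is one model for which $R_n(\mathfrak M)\le Cn^{-2s\gamma/d}$ for all $n\ge n_0$.*

*(iii) If $\kappa\ge\sigma/(2\sigma+d)$, then $R_n(\mathfrak M)\asymp n^{-2s/(2\sigma+d)}$ in every model. This rate is attained by (2) with $2^j\asymp n^{1/(2\sigma+d)}$.*

The upper bound in (iii) is routine. In the present setting it replaces the term $3d/2$ in the exponent of [1, Theorem 1(ii)] by $d$. Part (i) shows that, in this range of $\kappa$, no choice of model or order-blind estimator goes further.

The uniform rate cannot be improved either, even by its logarithm.

**Theorem 4.** *Let $\kappa>\sigma/(2\sigma+d)$ and $\psi_n=(\log n/n)^{s/(2\sigma+d)}$. There is $c>0$ such that, uniformly over models and order-blind estimators,*
$$
\sup_{P\in\mathcal P}\mathbb P_P\big(\|\hat g-\partial^\beta r\|_{L^\infty(D)}\ge c\psi_n\big)\longrightarrow1 .
$$
*The estimator (2) with $2^j\asymp(n/\log n)^{1/(2\sigma+d)}$ has error at most $C\psi_n$ with probability tending to one, uniformly over models and $P$.*

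The restriction to order-blind estimators is necessary.

**Proposition 2.** *For every large $n$ there are a model with $\kappa=1/2$, depending on $n$, and an estimator using the time order, such that $\sup_P\mathbb E_P\|\hat g-\partial^\beta r\|_{L^\infty(D)}^2\le Cn^{-2s/d}$.*

## 5. Concluding Remarks

Under our assumptions, stabilization that is fast enough for the martingale analysis to give the independent-data rate also prevents every order-blind estimator from beating that rate. A further gain must use the time order.

### 5.1. Limitations

Assumptions (A.1) and (A.2) are stronger than their counterparts in [1]. The lower bounds cover the feasible estimator, but the upper bounds for (2) use a known propensity score. Blocked cross-validation uses the order and is not covered. A divergence of order $\log n$ does not transfer pointwise lower bounds or limit distributions. Finally, the models in Theorem 3(ii) and Proposition 2 may encode the target in their dynamics. They establish sharpness and are not meant to describe real data.

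## 6. Proofs

### 6.1. A Comparison Inequality

Let $O_1,\dots,O_n$ be adapted to a filtration $(\mathcal F_i)$, with conditional densities $g_i$ with respect to a probability $\mu$. For now, $I_1,\dots,I_m$ is any partition of $\{1,\dots,n\}$ into consecutive intervals.

Enlarge the probability space by standard exponential variables $\tau_i$ and by Poisson processes $\xi'_k$ on $\mathcal O\times(0,\infty)$ with intensity $\mu\otimes dy$. These are independent of each other and of $\mathcal F_n$. For $i\in I_k$, put
$$
G_{k,i}=\sum_{j\in I_k,\ j\le i}\tau_jg_j,\qquad G_k=\sum_{j\in I_k}\tau_jg_j,\qquad
\xi_k=\sum_{j\in I_k}\varepsilon_{(O_j,G_{k,j}(O_j))}+\xi'_k\big|_{\{y>G_k(o)\}} .
$$
The points of $\xi_k$ on or below the graph of $G_k$ project onto the observations in block $k$. Let $\mathcal H_k$ be generated by $\mathcal F_i$ and $\tau_i$ for $i\le\max I_k$, together with $\xi'_1,\dots,\xi'_k$. Set $\mathcal H_0=\mathcal F_0$. The first lemma is the construction of [10], read in reverse.

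**Lemma 1.** *The process $\xi_k$ is Poisson with intensity $\mu\otimes dy$, and is independent of $\mathcal H_{k-1}$.*

**Proof.** Let $\varphi(o,y)\ge0$ vanish for large $y$. Fix $i\in I_k$, and condition on $\mathcal H_{k-1}$, $\mathcal F_{i-1}$ and the earlier $\tau_j$. Let $G$ be the sum of $\tau_jg_j$ over $j\in I_k$, $j<i$, and put
$$
\Psi(t)=\int\!\!\int_{G(o)}^{G(o)+tg_i(o)}(1-e^{-\varphi(o,y)})\,dy\,\mu(do).
$$
This function is bounded and absolutely continuous, and $1-\Psi'(t)=\int g_i(o)e^{-\varphi(o,G(o)+tg_i(o))}\mu(do)$ almost everywhere. The conditional expectation of $\exp\{\Psi(\tau_i)-\varphi(O_i,G_{k,i}(O_i))\}$ is therefore
$$
\int_0^\infty e^{\Psi(t)-t}\,(1-\Psi'(t))\,dt=1 .
$$
Integrating $e^{-\int\varphi\,d\xi_k}$ over $\xi_k'$ produces the factor $\exp\{-\iint_{y>G_k(o)}(1-e^{-\varphi})\}$. Applying the last identity successively to the indices of $I_k$, from the last to the first, we obtain
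$$
\mathbb E\big[e^{-\int\varphi\,d\xi_k}\mid\mathcal H_{k-1}\big]=\exp\Big\{-\iint(1-e^{-\varphi})\,dy\,d\mu\Big\}.
$$
This is the Laplace functional of the stated Poisson process. ∎

Write $\Pi_R$ for the law of a Poisson process on $\mathcal O$ with intensity $R\mu$. We use the convention $0/0=0$.

**Lemma 2.** *Let $0\le W\le R$ be integrable. Let $B\sim\Pi_W$, let $S$ be an arbitrary random subconfiguration of $B$, and let $A\sim\Pi_R$ be independent of $(S,B)$. For every $F\ge0$,*
$$
\mathbb EF(S+A)\le\exp\Big(\frac12\int\frac{W^2}R\,d\mu\Big)\|F\|_{L^2(\Pi_R)} .
$$

**Proof.** We may assume that $F$ is bounded. Let $D_oF(A)=F(A+\varepsilon_o)-F(A)$, and put $F_q(o_1,\dots,o_q)=\mathbb E D_{o_1}\cdots D_{o_q}F(A)$. The Fock space isometry [15, Theorem 18.6] states that
$$
\|F\|_{L^2(\Pi_R)}^2=\sum_{q\ge0}\frac1{q!}\int F_q^2\,d(R\mu)^{\otimes q}.
$$
Expanding the product $\prod_{o\in S}(1+D_o)$ gives
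$$
\mathbb EF(S+A)=\sum_{q\ge0}\frac1{q!}\int F_q\,d\lambda_q,
$$
where $\lambda_q$ is the $q$th factorial moment measure of $S$. Since $S\le B$, we have $\lambda_q\le(W\mu)^{\otimes q}$. As $|F_q|\le2^q\|F\|_\infty$, the series converges absolutely. By Cauchy–Schwarz, it is at most $\|F\|_{L^2(\Pi_R)}\{\sum_q(\int W^2/R\,d\mu)^q/q!\}^{1/2}$. ∎

A *bracket sequence* $\mathfrak b$ consists of deterministic integrable functions $0\le\underline G_k\le\overline G_k$, $1\le k\le m$, with $\int\overline G_k\,d\mu>0$. Put $\underline G_{m+1}=0$ and
$$
W_k=\overline G_k-\underline G_k,\qquad R_k=\max(W_k,\underline G_{k+1}),\qquad 
\mathsf c_k=\int\frac{W_k^2}{R_k}\,d\mu,\qquad \mathsf c(\mathfrak b)=\sum_{k=1}^m\mathsf c_k .
$$
Note that $\mathsf c_k\le\int W_k\,d\mu$. Let $\Omega_{\mathfrak b}$ be the event that $\underline G_k\le G_k\le\overline G_k$ holds $\mu$-almost everywhere for all $k$. Let $\Lambda=\underline G_1+\sum_kR_k$, and let $\nu_{\mathfrak b}$ be the law of an unordered independent $n$-sample with density proportional to $\Lambda$.

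**Lemma 3.** *For every $F\ge0$,*
$$
\mathbb E\big[F(N_n)\mathbb 1_{\Omega_{\mathfrak b}}\big]\le e^{3\mathsf c(\mathfrak b)/2}\,\|F\|_{L^2(\nu_{\mathfrak b})}.\tag{4}
$$

**Proof.** Let $A_k$ be the projection on $\mathcal O$ of the points of $\xi_k$ with $y\le\underline G_k(o)$. Let $B_k$ be the projection of those with $\underline G_k(o)<y\le\overline G_k(o)$, and let $S_k\le B_k$ consist of the points that are observations. Almost surely on $\Omega_{\mathfrak b}$,
$$
N_n=\sum_k(A_k+S_k).
$$
The exceptional $\mu$-null sets do not matter here, because $\xi'_k$ is independent of $G_k$ and $O_i$ has a density given $G_{k,i}$.

Add processes $\Phi_k\sim\Pi_{R_k-\underline G_{k+1}}$, independent of each other and of everything else. Put $A_{m+1}=0$ and regroup the points as
$$
Z_0=A_1,\qquad Z_k=S_k+A_{k+1}+\Phi_k\quad(1\le k\le m).
$$
The variables $Z_0,\dots,Z_{k-1}$ are measurable with respect to $\mathcal K_k=\mathcal H_{k-1}\vee\sigma(A_k,\Phi_1,\dots,\Phi_{k-1})$. By Lemma 1, given $\mathcal K_k$, the process $B_k$ has law $\Pi_{W_k}$. Also given $\mathcal K_k$, the process $A_{k+1}+\Phi_k$ has law $\Pi_{R_k}$ and is independent of $(S_k,B_k)$.

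Apply Lemma 2 conditionally for $k=m,m-1,\dots,1$. Each step replaces the integrand by its $L^2(\Pi_{R_k})$ norm in the last variable, at the price of a factor $e^{\mathsf c_k/2}$. Finally apply Cauchy–Schwarz to $Z_0\sim\Pi_{\underline G_1}$. This gives
$$
\mathbb EF\Big(\sum_{k=0}^mZ_k\Big)\le e^{\mathsf c(\mathfrak b)/2}\|F\|_{L^2(\Pi_\Lambda)} .
$$
If $\Omega_{\mathfrak b}$ occurs and all $\Phi_k$ are empty, then $\sum_kZ_k=N_n$. The event that all $\Phi_k$ are empty is independent of $(N_n,\Omega_{\mathfrak b})$. Its probability is at least $e^{-\mathsf c(\mathfrak b)}$, because $R_k-\underline G_{k+1}\le W_k^2/R_k$. Lastly, we may set $F=0$ on configurations that do not have $n$ points, and then $\|F\|_{L^2(\Pi_\Lambda)}\le\|F\|_{L^2(\nu_{\mathfrak b})}$. ∎

**Lemma 4.** *Use the dyadic blocks. For each $k$, let $\mathcal N_k$ be a finite set of pairs of functions $(u,v)$ with $1/M\le u\le v\le M$ and $\|v-u\|_{L^2(\mu)}\le\epsilon_k$. Suppose that there are random pairs $(u_k,v_k)\in\mathcal N_k$ and random integers $j_k\ge1$ such that, almost surely,*
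$$
(n_k-j_k\sqrt{n_k})_+\,u_k\le G_k\le(n_k+j_k\sqrt{n_k})\,v_k\quad\mu\text{-a.e.}\tag{5}
$$
*Then, for a law $\nu$ depending only on $\mu$, $n$ and the sets $\mathcal N_k$,*
$$
\mathrm{KL}(\mathcal L(N_n)\|\nu)\le C_M\sum_k\big(\mathbb Ej_k^2+n_k\epsilon_k^2+\log|\mathcal N_k|\big).
$$
*If every $\mathcal N_k$ is $\{(1,1)\}$, then $\nu=\mu^{(n)}$.*

**Proof.** Each possible value $\mathfrak b$ of $\hat{\mathfrak b}=(j_k,u_k,v_k)_k$ defines a bracket sequence through (5). Its widths satisfy $\|W_k\|_2\le w_k\sqrt{n_k}$, where $w_k=\epsilon_k\sqrt{n_k}+2Mj_k$.

Let $k<m$. If $j_{k+1}\le\sqrt{n_{k+1}}/2$, then $\underline G_{k+1}\ge n_k/(6M)$, and so $\mathsf c_k\le6Mw_k^2$. Otherwise $\mathsf c_k\le w_k\sqrt{n_k}\le2\sqrt3\,w_kj_{k+1}$. Also $\mathsf c_m\le w_m$. Hence
$$
\mathsf c(\mathfrak b)\le C_M\sum_k(j_k^2+n_k\epsilon_k^2).
$$

Put $q_{\mathfrak b}=\prod_k(2^{-j_k}/|\mathcal N_k|)$, $\nu=\sum_{\mathfrak b}q_{\mathfrak b}\nu_{\mathfrak b}$ and $p_{\mathfrak b}=\mathbb P(\hat{\mathfrak b}=\mathfrak b)$. By (4) and duality, the law of $N_n$ given $\hat{\mathfrak b}=\mathfrak b$ has a $\nu$-density whose squared $L^2(\nu)$ norm is at most $e^{3\mathsf c(\mathfrak b)}/(p_{\mathfrak b}^2q_{\mathfrak b})$. By Jensen's inequality, its divergence from $\nu$ is at most the logarithm of this quantity. Convexity and the inequality $\sum p_{\mathfrak b}\log(1/p_{\mathfrak b})\le\sum p_{\mathfrak b}\log(1/q_{\mathfrak b})$ now give
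$$
\mathrm{KL}(\mathcal L(N_n)\|\nu)\le3\,\mathbb E\big[\mathsf c(\hat{\mathfrak b})+\log(1/q_{\hat{\mathfrak b}})\big],
$$
which proves the bound. If all brackets are constant, then so is $\Lambda$, and every $\nu_{\mathfrak b}$ equals $\mu^{(n)}$. ∎

### 6.2. Proofs of Theorems 1 and 2

Under (A.1) and (A.2), every interval $I$ of length $t$ satisfies
$$
\mathbb E\Big\|\sum_{i\in I}\tau_if_i-tf\Big\|_\infty^2\le C(t+t^2b_t^2).\tag{6}
$$
To see this, write the function inside the norm as
$$
\sum_{i\in I}(f_i-f)+f\sum_{i\in I}(\tau_i-1)+V,\qquad V=\sum_{i\in I}(\tau_i-1)(f_i-f).
$$
The first term contributes $t^2b_t^2$ by stationarity, and the second at most $M^2t$. By (B.1), the functions $f_i-f$ are uniformly Hölder of some exponent $a>0$. Conditionally on the process, Rosenthal's inequality gives $\|V(x)\|_{L^q}\le C_q\sqrt t$ and $\|V(x)-V(x')\|_{L^q}\le C_q\sqrt t\,|x-x'|^a$. Kolmogorov's continuity criterion with $q>\max(2,d/a)$ yields $\mathbb E\|V\|_\infty^2\le Ct$.

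For Theorem 1, take $\mu=P$. By (A.1), $g_i(o)=f_i(x)/f(x)$. Apply Lemma 4 with $\mathcal N_k=\{(1,1)\}$, $\epsilon_k=0$ and
$$
j_k=1+\lfloor\|G_k-n_k\|_\infty/\sqrt{n_k}\rfloor .
$$
By (6), $\mathbb Ej_k^2\le C(1+n_kb_{n_k}^2)$. Under (A.3), the sum of these bounds is at most $C\sum_kn_k^{1-2\kappa}\le C\ell_n$.

For Theorem 2, choose $\epsilon_k$ attaining the $k$th infimum within a factor of two. Let $\mathcal N_k$ be a minimal set of brackets, truncated to $[1/M,M]$. With $T_k=\sum_{i\in I_k}\tau_i$, convexity gives $G_k/T_k\in\mathcal G$. Thus (5) holds with $j_k=1+\lfloor|T_k-n_k|/\sqrt{n_k}\rfloor$, and $\mathbb Ej_k^2\le4$. Lemma 4 gives the bound. The last assertion follows by taking $\epsilon=n_k^{-1/(2+w)}$ in the $k$th infimum. ∎

### 6.3. Proof of Theorem 3(i)

For each large $l$, choose translates $e_{l,k},e'_{l,k}$, $1\le k\le K_l\asymp2^{ld}$, of one level-$l$ wavelet, with pairwise disjoint supports in $D$. Hoeffding's inequality and greedy selection give a set $\Theta_l\subset\{\pm1\}^{K_l}$ with
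$$
|\Theta_l|\ge\tfrac12e^{K_l/8},\qquad|\langle\theta,\theta'\rangle|\le K_l/2\quad(\theta\ne\theta').\tag{7}
$$
Fix an admissible kernel $Q_0$ with $\mathbb E[Y\mid X]=1$, so that $r=f$. Put $\mu=(1,Q_0)$ and
$$
P_\theta=(f_\theta,Q_0),\qquad f_\theta=1+\eta2^{-l(\sigma+d/2)}\sum_k\theta_ke_{l,k}.\tag{8}
$$
For a small fixed $\eta$, we have $P_\theta\in\mathcal P$ and $f_\theta\ge3/4$. The functions $\partial^\beta f_\theta$, $\theta\in\Theta_l$, are $2c_02^{-ls}$-separated in $L^2(D)$ for some $c_0>0$.

Fix a model and an order-blind estimator, and write $\mathbb P_\theta=\mathbb P_{P_\theta}$. The events
$$
E_\theta=\{\|\hat g-\partial^\beta f_\theta\|_{L^2(D)}<c_02^{-ls}\}
$$
are disjoint and depend only on $N_n$. Writing $\operatorname{ave}$ for the average over $\Theta_l$, we have, for every law $\nu$,
$$
\operatorname{ave}\nu(E_\theta)^{1/2}\le|\Theta_l|^{-1/2}.\tag{9}
$$

Observe that $\gamma=\min(\gamma_1,\gamma_2)$, where
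$$
\gamma_1=\max\Big\{\frac d{2\sigma+d},1-2\kappa\Big\},\qquad\gamma_2=\frac d{2a+d},\qquad a=\min(\alpha,\sigma).
$$
Let $l$ be the smallest level with $K_l\ge An^\gamma$, where $A\ge1$ is a large constant. It suffices to prove $\operatorname{ave}\mathbb P_\theta(E_\theta)\le1/2$, since the maximal risk is then at least $c_0^22^{-2ls}/2\ge cn^{-2s\gamma/d}$. The constants $C$ below do not depend on $A$.

*Case $\gamma=\gamma_1$.* We have $n\chi^2(P_\theta\|\mu)\le Cn2^{-2l\sigma}\le Cn^\gamma$. By Cauchy–Schwarz, $P_\theta^{(n)}(E_\theta)\le e^{Cn^\gamma}\mu^{(n)}(E_\theta)^{1/2}$. Thus (7) and (9) give $\operatorname{ave}P^{(n)}_\theta(E_\theta)\le e^{-K_l/32}$ for large $A$.

Inequality (3) remains valid when both probabilities are averaged over $\theta$, by the same argument applied to the joint law of $(\theta,N_n)$. Hence
$$
\operatorname{ave}\mathbb P_\theta(E_\theta)\le C\ell_n/K_l\le C/A\le1/2 .
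$$

*Case $\gamma=\gamma_2$.* With respect to $\mu$, the conditional densities are $g_i=f_i$. They lie in the sum $\mathcal B$ of a centred $\mathcal C^\sigma$ ball and a centred $B^\alpha_{p,\infty}$ ball. This convex set does not depend on $\theta$, and its sup-norm entropy is at most $C\epsilon^{-d/a}$.

Let $k_0$ be the first index with $t_{k_0}\le n^\gamma$. Keep the dyadic blocks $I_1,\dots,I_{k_0}$, and merge the others into one last block, whose length we denote by $n_{k_0+1}=t_{k_0}\asymp n^\gamma$. We still have $n_k\le3n_{k+1}$. Let $\Gamma$ be the event that $\|G_k-n_kf_\theta\|_\infty\le n_k/4$ for all these blocks. By (6) and (A.3),
$$
\mathbb P_\theta(\Gamma^c)\le C\sum_{k\le k_0+1}n_k^{-2\kappa}\le Cn^{-2\kappa\gamma}.
$$

On $\Gamma$ we have $\sum_{i\in I_k}\tau_i=\int G_k\,d\mu\le2n_k$. Therefore $G_k/n_k$ belongs to $\{g\in2\mathcal B:g\ge1/2\}$. Take a sup-norm $\epsilon_k$-net within this set, where $\epsilon_k=n_k^{-a/(2a+d)}/4$, and use the brackets $n_k(g\pm\epsilon_k)$ with $g$ in the net.

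There are at most $\exp(C\sum_kn_k^\gamma)\le e^{Cn^\gamma}$ bracket sequences, and the events $\Omega_{\mathfrak b}$ cover $\Gamma$. Since $\underline G_{k+1}\ge n_{k+1}/4$, we have $\mathsf c_k\le Cn_k\epsilon_k^2\le Cn_k^\gamma$ for $k\le k_0$. The last block has $\mathsf c_{k_0+1}\le n^\gamma$. Summing (4) over $\mathfrak b$ and using (9), we get
$$
\operatorname{ave}\mathbb P_\theta(E_\theta)\le Cn^{-2\kappa\gamma}+e^{Cn^\gamma}|\Theta_l|^{-1/2}.
$$
For large $A$, this tends to zero. ∎

### 6.4. Proofs of Theorem 3(iii) and Theorem 4

Only $O(2^{jd})$ coefficients in (2) affect the estimator on $D$, and for large $j$ their basis functions are supported in the interior of $J$. Each $\hat a_{j,k}$ is then unbiased for the corresponding coefficient of $\partial^\beta r$.

By (A.1), its error is the sum of a martingale average and a predictable term. The martingale differences are bounded by $C2^{j(|\beta|+d/2)}$ and have conditional variance at most $C2^{2j|\beta|}$. The predictable term is at most $C2^{j(|\beta|-d/2)}\|n^{-1}\sum_if_i-f\|_\infty$. With (B.2), this gives
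$$
\mathbb E\|\hat g_j-\partial^\beta r\|^2_{L^2(D)}\le C\big(2^{-2js}+n^{-1}2^{j(d+2|\beta|)}+2^{2j|\beta|}b_n^2\big).\tag{10}
$$
Together with part (i), this proves Theorem 3(iii).

For the resolution in Theorem 4, Freedman's inequality and a union bound show that all the martingale averages are at most $C2^{j|\beta|}\sqrt{\log n/n}$, with probability tending to one. Their contribution to the uniform error is then $O(\psi_n)$, as is the bias. The predictable terms contribute $O_{\mathbb P}(2^{j|\beta|}n^{-\kappa})=o_{\mathbb P}(\psi_n)$. This proves the upper bound.

For the lower bound, use (8) with $\theta$ uniform on the whole cube $\{\pm1\}^{K_l}$. Let $l$ be the smallest level with $n2^{-l(2\sigma+d)}\le\epsilon\log n$. Distinct targets are $2c\psi_n$-separated in sup norm, for some $c=c(\epsilon)>0$. An error below $c\psi_n$ therefore identifies $\theta$.

First suppose that we observe a Poisson process with intensity $nP_\theta$. The coordinates of $\theta$ govern independent parts of this process, and changing one sign gives divergence at most $C\epsilon\log n$. By [16, Lemma 2.6], the Bayes error for each sign is at least $n^{-C\epsilon}/4$. All signs are thus recovered with probability at most $\exp(-K_ln^{-C\epsilon}/4)$.

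The Poisson process has exactly $n$ points with probability at least $1/(3\sqrt n)$. For an independent $n$-sample, the recovery probability is consequently at most
$$
3\sqrt n\,\exp(-K_ln^{-C\epsilon}/4).
$$
Since $1-2\kappa<d/(2\sigma+d)$, we can fix $\epsilon$ so that $K_ln^{-C\epsilon}/\ell_n$ grows at least as a positive power of $n$. By the averaged form of (3), the recovery probability in any model tends to zero, uniformly over models and order-blind estimators. ∎

### 6.5. Proof of Theorem 3(ii)

If $\gamma=d/(2\sigma+d)$, use the independent model and (10), with $b_n=0$. Otherwise write $\gamma=d/(2a+d)$. Then $\alpha\le a<\sigma$ and $\kappa\le\kappa':=a/(2a+d)<1/2$.

By (B.1) and (7), for all $l\ge l_0$ the set of targets $\partial^\beta r$ has a bounded sup-norm net of radius $C2^{-ls}$ that can be labelled by $\Theta_l$. Given $P$, let $\theta_l$ be the label of a nearest net point.

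*The process.* Put $V_l=A\eta^{-2}2^{l(2a+d)}$, where $A$ will be chosen large and then $\eta$ small. Choose $\omega_l\in[1/(2V_l),1/V_l]$ so that rotation by $(\omega_l)_{l\ge l_0}$ on the infinite torus is ergodic. Let $U_l$ be independent uniform angles. Given these angles, draw the $O_i$ independently with laws $(f_i,Q)$, where
$$
f_i=f+\eta\sum_{l\ge l_0}2^{-l(a+d/2)}\sum_k\theta_{l,k}\big\{e_{l,k}\cos(U_l+i\omega_l)+e'_{l,k}\sin(U_l+i\omega_l)\big\}.
$$
By (B.2), for small $\eta$ these are densities satisfying the bound in (A.2). The process has marginal $P$. It is stationary and ergodic, being a factor of the product of an ergodic rotation and a Bernoulli shift.

The past determines each $U_l$: average $e_{l,1}(X_i)$ against $\cos(i\omega_l)$ and $\sin(i\omega_l)$, and apply the strong law. Hence $f_i$ is the conditional density given $\mathcal F_{i-1}$. Moreover,
$$
\Big\|\sum_{i=1}^t(f_i-f)\Big\|_\infty\le C\eta\sum_l2^{-la}\min(t,V_l)\le CA^{\kappa'}\eta^{1-2\kappa'}t^{1-\kappa'} .
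$$
So (A.3) holds when $\eta$ is small in terms of $A$.

*The estimator.* Let $l$ be the smallest level with $V_l\ge n$, and put $\epsilon=\eta2^{-l(a+d/2)}$. For large $n$ we have $n\epsilon^2\ge cA$ and $n\omega_l\le1$. For $v\in\Theta_l$, define the $\mathbb R^2$-valued function $\Psi_v=\sum_kv_k(e_{l,k},e'_{l,k})$, which is bounded by $C\sqrt{K_l}$. The estimator returns the net point whose label $v$ maximizes the norm of $n^{-1}\sum_i\Psi_v(X_i)$. It is order-blind.

Given the angles, this average has mean
$$
\epsilon\langle v,\theta_l\rangle z+\int\Psi_vf,\qquad z=\frac1n\sum_{i=1}^n\big(\cos(U_l+i\omega_l),\sin(U_l+i\omega_l)\big).
$$
Here $|z|\ge1/2$, and $|\int\Psi_vf|\le CK_l2^{-l(\sigma+d/2)}=o(\epsilon K_l)$. By (7), the correct label is selected whenever every average is within $\epsilon K_l/10$ of its mean. By Hoeffding's inequality, this fails with probability at most $4\cdot2^{K_l}e^{-cAK_l}$, where $c$ does not depend on $\eta$. For large $A$, this is at most $4e^{-K_l}$. The risk is therefore at most $C2^{-2ls}\le Cn^{-2s\gamma/d}$. ∎

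### 6.6. Proof of Proposition 1

Take $f=1$ and any kernel $Q$, and put $v(x)=x_1-1/2$.

*Case $\kappa=1/2$.* We use a smooth variant of the balancing walk in [17]. Let $\chi=\operatorname{sign}v$. Draw $X_i$ with density $1-\operatorname{sign}(S_{i-1})v$, and set $S_i=S_{i-1}+\chi(X_i)$. This walk on $\mathbb Z$ has drift $1/4$ towards zero. It is irreducible, and its invariant law is symmetric with geometric tails. Its stationary version gives a process satisfying (A.1).

With $s_i=\mathbb E[\operatorname{sign}S_{i-1}\mid\mathcal F_{i-1}]$, we have $f_i=1-s_iv$, so (A.2) holds. Since $S_t-S_0+\frac14\sum_{i=1}^ts_i$ is a martingale with bounded increments, (A.3) holds too.

The order-blind event $\{|\sum_{i=1}^n\chi(X_i)|\le C\}$ has probability at least $1/2$ for a suitable $C$. Under independence its probability is $O(n^{-1/2})$. The inequality preceding Corollary 1 now gives divergence at least $\frac14\log n-C$.

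*Case $\kappa<1/2$.* Use the rotation construction of Section 6.5, with $\omega_l\in[2^{-l-1},2^{-l}]$ and
$$
f_i=1+\eta v\sum_{l\ge1}2^{-l\kappa}\cos(U_l+i\omega_l).
$$
The angles are determined by the past values of $v(X_i)$. Since $\sum_l2^{-l\kappa}\min(t,2^l)\le Ct^{1-\kappa}$, assumptions (A.1)–(A.3) hold for small $\eta$.

Consider the mean of $\sum_{i=1}^nv(X_i)$ given the angles. Its term with $l=\lceil\log_2n\rceil$ has the form $A_n\cos U$, where $A_n\ge cn^{1-\kappa}$ and $U$ is uniform and independent of the other terms. The mean thus has modulus at least $A_n/2$ with probability at least $1/3$. The fluctuation around it is $O_{\mathbb P}(\sqrt n)$.

Hence $|\sum_iv(X_i)|\ge A_n/4$ with probability at least $1/4$ for large $n$. Under independence, Hoeffding's inequality bounds this probability by $2\exp(-cn^{1-2\kappa})$. The divergence is therefore at least $cn^{1-2\kappa}$. ∎

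### 6.7. Proof of Proposition 2

Let $t=\lfloor n/2\rfloor$. To a word $w\in\{\pm1\}^t$, associate the sequence $(z_i)$ with period $(w_1,-w_1,\dots,w_t,-w_t)$. Greedy selection gives at least $e^{t/8}/(2t)$ words such that any two shifts of sequences from different words differ in at least $t/4$ places per period. Keep $\lfloor e^{c't}\rfloor$ of these words, with $c'$ small. By (B.1), they can label a bounded sup-norm net of the targets with radius $Cn^{-s/d}$.

Given $P$, take the sequence of a nearest net point. Fix a wavelet $e$ supported in $D$, and let $U$ be uniform modulo $2t$. Given $U$, draw the $O_i$ independently with laws $(f+\eta z_{i+U}e,Q)$. The process is stationary and ergodic with marginal $P$, and the past determines the sequence $(z_{i+U})$. The partial sums of this sequence are bounded by $2$. So (A.1)–(A.3) hold with $\kappa=1/2$ for small $\eta$.

The estimator maximizes $\sum_{i=1}^{2t}z_i'e(X_i)$ over all shifts $z'$ of the retained sequences, and returns the corresponding net point. Every sequence sums to zero over a period. Given $U$, the true shift therefore exceeds any shift of another word by at least $\eta t/2$ in expectation. By Hoeffding's inequality, a wrong word is selected with probability at most $2t\,e^{c't-c\eta^2t}$. This is exponentially small when $c'<c\eta^2$, which gives the stated risk. ∎
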